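# Sharp Dependence of Excess Risk on the Lipschitz Hessian for Locally Strongly Convex Population Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

Yi, Wang and Ma bounded the excess risk of empirical minimization for convex losses with $L_2$-Lipschitz Hessians, when the population Hessian at the optimum is at least $\lambda$. Their bound is logarithmic in the dimension but contains a term of order $L_2^2/(n\lambda^4)$, and they asked whether the power of $\lambda$ can be lowered. We show that it cannot: with $n\asymp L_2^2/\lambda^4$ samples and $O(n)$ parameters, the unique empirical minimizer can have constant excess risk.

We then show that the rate changes if the population risk is strongly convex on a ball of fixed radius. For fixed condition number and a sufficiently large polynomial dimension, the worst-case excess risk at optimization error $\epsilon$ is, up to logarithms,
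$$\min\{1,\ 1/n+\epsilon+L_2^2(\epsilon+n^{-2})^2\}.$$
For exact minimizers, $L_2^2/n$ is thus replaced by $L_2^2/n^4$, and the required sample size falls from $L_2^2$ to about $\sqrt{L_2}$. The lower bound holds even when the population risk is exactly $\frac12\|w\|^2$.

## 1 Introduction

Minimizing a convex empirical risk can fail unless the sample size $n$ is comparable to the dimension $d$ (Feldman, 2016). Strong convexity of every loss prevents this (Shalev-Shwartz et al., 2009), but it is a restrictive requirement. Yi et al. (2022) require curvature only of the population risk, and only at its minimizer. In exchange, the losses must have $L_2$-Lipschitz Hessians. With the other smoothness constants and the diameter normalized, their Theorem 3 bounds the expected excess risk of an exact empirical minimizer by
$$\tilde O\left(\frac{1}{n\lambda^2}+\frac{L_2^2}{n\lambda^4}\right).\tag{1}$$
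They leave open whether $\lambda^{-4}$ can be improved while keeping the order $1/n$.

The second term comes from localization. The empirical Hessian at the optimum controls a ball of radius $\lambda/L_2$. The empirical minimizer moves by about $1/(\lambda\sqrt n)$, so it stays in that ball once $n\gtrsim L_2^2/\lambda^4$. The same requirement appears in Zhang et al. (2013). This argument gains nothing when the population risk is much more regular than the losses, although averaging over the data often makes it so.

We determine when this requirement is real and what replaces it otherwise.

- **Curvature at a point.** The term $L_2^2/(n\lambda^4)$ is optimal. The sample size needed for constant accuracy is $\Theta(L_2^2/\lambda^4)$ over a wide range of dimensions (Theorems 1 and 2).
- **Curvature on a ball, lower bound.** Take the population risk to be exactly quadratic and the condition number to be $2$. The unique empirical minimizer can still have excess risk of order $\min\{1,L_2^2/n^4\}$ on *every* training set (Theorem 3).
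- **Curvature on a ball, upper bound.** Up to logarithms, no example is worse (Theorem 4). The rate $1/n$ therefore survives up to $L_2\approx n^{3/2}$, and consistency up to $L_2\approx n^2$. Localization stops at $L_2\approx n^{1/2}$.

## 2 Preliminaries

### 2.1 Notations and Assumptions

The parameter space $\mathcal W\subset\mathbb R^d$ is convex and compact, with diameter $D$. The training set is $S=(z_1,\dots,z_n)$, drawn i.i.d. The population and empirical risks are $R(w)=\mathbb E f(w,z)$ and $R_S(w)=n^{-1}\sum_i f(w,z_i)$. We fix a minimizer $w^*$ of $R$.

Norms are Euclidean or operator norms. We write $\mathbb B(w,r)$ for a closed ball and $\mathbb B_r=\mathbb B(0,r)$. The letters $c,C$ denote positive universal constants that may change between occurrences. The Bregman divergence of $F$ is
$$\Delta_F(a,m)=F(a)-F(m)-\langle\nabla F(m),a-m\rangle .$$

**Assumption 1 (Smooth convex losses).** Every $f(\cdot,z)$ is convex and twice differentiable on $\mathcal W$. For $j=0,1,2$, its $j$-th derivative is $L_j$-Lipschitz.

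**Assumption 2 (Curvature at a point).** The point $w^*$ is interior to $\mathcal W$, and $\nabla^2R(w^*)\succeq\lambda I$.

**Assumption 3 (Curvature on a ball).** We have $\mathbb B(w^*,\rho)\subset\mathcal W$, and $\nabla^2R\succeq\lambda I$ on this ball.

Put $\kappa=L_1/\lambda$. Assumptions 1 and 2 form the convex setting of Yi et al. They guarantee curvature $\lambda/2$ only within distance $\lambda/(2L_2)$ of $w^*$. The radius $\rho$ can be much larger, for example when $\nabla^2R$ has a much smaller Lipschitz constant than the Hessians of the losses.

### 2.2 Approximate Minimizers and Excess Risk

The excess risk of $w$ is $R(w)-R(w^*)$. A point $w\in\mathcal W$ is an *$\epsilon$-minimizer* if $R_S(w)\le\min_{\mathcal W}R_S+\epsilon$. Yi et al. call an algorithm *proper* if its optimization error
$$\epsilon(t)=\mathbb E\big[R_S(w_t)-\min_{\mathcal W} R_S\big]$$
tends to zero.

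When $R_S$ has a unique minimizer, every proper algorithm converges to it in probability. Our lower bounds for exact minimizers therefore apply to all proper algorithms as $t\to\infty$. They do not apply to every learner: on the examples of Theorem 3, single-pass stochastic gradient methods attain $O(1/n)$ (Hazan and Kale, 2014).

## 3 Excess Risk under Curvature at a Point

### 3.1 Lower Bound

In the example below, the population risk grows with slope only $\lambda\rho$ once one coordinate leaves $[-\rho,\rho]$. Gradient noise of size $1/\sqrt n$ can overcome this slope and carry that coordinate a constant distance. There the regularization of the other coordinates disappears, and they overfit.

**Theorem 1.** *Let $0<\lambda,\rho\le c$ and $d\ge Cn$. There is a problem on $\mathcal W=\mathbb B_1$ that satisfies Assumptions 1–3 with $L_0=L_1=1$ and $L_2=\max\{1,C\lambda/\rho\}$, and has the following properties.*

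*(i) If $n\le c/(\lambda\rho)^2$, then with probability at least $3/16$ the empirical minimizer is unique and has excess risk at least $c$.*

*(ii) Every training set has a $3\lambda\rho$-minimizer with excess risk at least $c$.*

The proof is in Appendix B.1. Given $L_2\ge1$ and a small $\lambda$, take $\rho=C\lambda/L_2$ and $n\asymp L_2^2/\lambda^4$. The expected excess risk is then at least a constant, while $d=O(n)$. So any bound of the form $g(\lambda,L_2)\,\mathrm{polylog}(d)/n$ must have $g\gtrsim L_2^2/\lambda^4$, up to logarithms. This answers the question of Yi et al. in the negative.

### 3.2 Matching Upper Bound

The next bound is the usual localization argument with exponential tails. We include it to show that Theorem 1 has the right constants in order. It is proved in Appendix B.2.

**Theorem 2.** *Under Assumptions 1 and 2, every algorithm satisfies*
$$\mathbb E[R(w_t)-R(w^*)]\le\frac{18\kappa L_0^2}{\lambda n}+\Big(6\kappa+\frac{24L_0L_2}{\lambda^2}\Big)\epsilon(t)+L_0D\Big(2e^{-\frac{n\lambda^4}{1152L_0^2L_2^2}}+de^{-\frac{n}{8\kappa}}\Big).$$

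**Comparison.** Normalize as in Theorem 1, and suppose $CL_2^2/\lambda^4\le d\le\exp(L_2^2/\lambda^3)$. The two theorems show that $\Theta(L_2^2/\lambda^4)$ samples are necessary and sufficient for a small constant excess risk. The dependence on $\epsilon(t)$ is linear, where Yi et al. have $\sqrt{\epsilon(t)}$. By Theorem 1(ii), its coefficient $L_2/\lambda^2$ is optimal.

## 4 Excess Risk under Curvature on a Ball

The example of Section 3 needs $\rho\lesssim1/(\lambda\sqrt n)$. We now keep $\rho$ fixed.

### 4.1 Lower Bound

Changing one sample moves the minimizer of a quadratic empirical risk by about $1/n$. A smooth convex loss can therefore treat each training set separately, using perturbations of height $n^{-2}$.

To each training set we attach a direction in which its losses become almost flat beyond distance $1/L_2$. Moving a distance $r$ in that direction costs about $r/L_2$. A perturbation of height $n^{-2}$ pays for $r\approx L_2/n^2$.

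**Theorem 3.** *Let $L_2>0$, $\epsilon\ge0$ and $d\ge Cn^{13}$. Each statement below holds for some problem on $\mathcal W=\mathbb B_1$ that satisfies Assumption 1 with $L_0=3$, $L_1=2$ and the given $L_2$, and has $R(w)=\frac12\|w\|^2+\mathrm{const}$.*

*(i) For every training set, the empirical minimizer is unique and has excess risk at least*
$$c\min\{1,\ 1/n+L_2^2/n^4\}.$$

*(ii) Every training set has an $\epsilon$-minimizer with excess risk at least*
$$c\min\{1,\ 1/n+\epsilon+L_2^2(\epsilon+n^{-2})^2\}.$$

The proof is in Appendix C.1.

### 4.2 Matching Upper Bound

In the examples of Theorem 3 the empirical Hessian is nearly singular at the empirical minimizer. A matching upper bound cannot rely on uniform convergence of Hessians.

We instead average the minimizer over a polylogarithmic number of samples. The average does not depend on those samples, so a block of them has positive curvature there. The main step shows that, for this block, the Bregman divergence between the minimizer and the average is only $\tilde O(\epsilon+n^{-2})$. The constant $L_2$ enters only when this divergence is converted into a distance.

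**Theorem 4.** *There is a universal $C_*$ with the following property. Under Assumptions 1 and 3, let $\epsilon\ge0$, $\delta\in(0,1)$ and $p=\log(3nd/\delta)$. Define*
$$\Gamma=\epsilon+\frac{\kappa^2p^3L_0^2}{\lambda n^2},\qquad r=C_*\left(\frac{L_0}{\lambda}\sqrt{\frac{\log(3/\delta)}{n}}+\sqrt{\frac\Gamma\lambda}+\frac{L_2\Gamma}{\lambda^2}\right).$$
*Suppose $n\ge C_*\kappa^2p^2$ and $r\le\rho/3$. Then with probability at least $1-\delta$, every $\epsilon$-minimizer lies within distance $r$ of $w^*$, and so has excess risk at most $L_1r^2/2$.*

The proof is in Appendix C.2.

To state the resulting rate, consider all problems on $\mathbb B_1\subset\mathbb R^d$ that satisfy Assumptions 1 and 3 with $L_0=3$, $L_1=2$, $\lambda=1$ and $\rho=1/2$. Let $\mathcal E(n,d,L_2,\epsilon)$ be the supremum, over these problems, of the expected excess risk of the worst $\epsilon$-minimizer.

**Corollary 1.** *If $n\ge C$, $d\ge Cn^{13}$ and $\log^3(3nd)\le n$, then*
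$$c\min\Big\{1,\frac1n+\epsilon+L_2^2\Big(\epsilon+\frac1{n^2}\Big)^2\Big\}\le\mathcal E\le C\min\Big\{1,\frac1n+\epsilon+L_2^2\Big(\epsilon+\frac{\log^3(3nd)}{n^2}\Big)^2\Big\}.$$

**Comparison.** The table concerns exact minimizers. All constants other than $L_2$ are fixed, $d$ is polynomial in $n$, and logarithms are suppressed.

| Population curvature | Rate $1/n$ with a constant free of $L_2$ | Constant excess risk possible |
|---|---|---|
| At a point (Theorems 1, 2) | $L_2\lesssim n^{1/2}$ | $L_2\gtrsim n^{1/2}$ |
| On a fixed ball (Theorems 3, 4) | $L_2\lesssim n^{3/2}$ | $L_2\gtrsim n^{2}$ |

In the second row, the earlier bound (1) is vacuous once $L_2\gtrsim n^{1/2}$. The bound $\tilde O(d/n+\kappa R(w^*)/n)$ of Zhang et al. (2017) is vacuous once $d\gtrsim n$.

The condition $r\le\rho/3$ cannot simply be dropped. By Theorem 1, the excess risk can already be constant when the term $L_0/(\lambda\sqrt n)$ is a large constant multiple of $\rho$.

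## 5 Related Works

**Upper bounds.** Shalev-Shwartz et al. (2009) and Klochkov and Zhivotovskiy (2021) obtain dimension-free rates when every loss is strongly convex. Zhang et al. (2017) assume strong convexity only of the population risk. Their bounds are linear in $d$, except for generalized linear losses. Zhang et al. (2013), Frostig et al. (2015) and Yi et al. (2022) use Lipschitz Hessians to localize around $w^*$. We know of no earlier bound for general convex losses that is polylogarithmic in $d$ and allows $L_2\gg\sqrt n$.

**Lower bounds.** Feldman (2016) hides a bad minimizer among exponentially many nearly orthogonal directions, and we use this device. Burla and Livni (2026) make the bad minimizer unique in linear dimension. They encode the training set in gradient noise and decode it with a link function, an idea we also use. Their losses are nonsmooth and have strong convexity parameter $n^{-3/2}$. Our examples must also have Lipschitz Hessians and a prescribed population curvature, and these constraints determine the rates. Jiang and Pananjady (2026) exhibit a different finite-sample failure of empirical minimization, on quadratic problems.

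**Proof techniques.** Averaging a minimizer over resampled data is a form of bagging (Breiman, 1996), which we use only in the analysis. Conditioning on a failure event and paying its inverse probability is familiar from adaptive data analysis (Dwork et al., 2015). Carmon et al. (2024) use one-sided concentration of Bregman divergences to analyze empirical minimizers. The iteration in Appendix C.2 is the hole-filling argument of Widman (1971).

## 6 Conclusion

The term $L_2^2/(n\lambda^4)$ of Yi et al. is optimal under their assumptions. It is caused by the small radius on which those assumptions guarantee population curvature. When that radius is fixed, the sharp dependence on the Lipschitz Hessian is $L_2^2/n^4$, up to logarithms. We have not determined the optimal logarithmic factor or the optimal power of $\kappa$ in Theorem 4. We have also not optimized the dimension in Theorem 3.

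## Appendix A: Auxiliary Results

### A.1 Concentration and Growth

Let $X_1,\dots,X_b$ be i.i.d. $d\times d$ matrices with $0\preceq X_i\preceq L_1I$ and $\mathbb EX_i\succeq\lambda I$. The matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) gives
$$\mathbb P\Big(\frac1b\sum_iX_i\not\succeq\frac\lambda2I\Big)\le de^{-b/(8\kappa)}.\tag{2}$$

The vectors $\nabla f(w^*,z_i)$ are independent, centered and bounded by $L_0$. By Pinelis (1994, Theorem 3.5),
$$\mathbb P(\|\nabla R_S(w^*)\|\ge t)\le2e^{-nt^2/(2L_0^2)}.\tag{3}$$

**Lemma 1.** *Let $F$ be convex on $\mathcal W$ with $L_2$-Lipschitz Hessian, and let $\nabla^2F(m)\succeq\frac\lambda2I$. For $w\in\mathcal W$ and $t=\|w-m\|$,*
$$\Delta_F(w,m)\ge\frac\lambda6\,t\min\Big\{t,\frac{\lambda}{2L_2}\Big\}.$$

*Proof.* For $t\le\lambda/(2L_2)$, Taylor's formula gives $\Delta_F\ge\lambda t^2/4-L_2t^3/6\ge\lambda t^2/6$. For larger $t$, use that $\Delta_F/t$ is nondecreasing along a ray from $m$, by convexity. ∎

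### A.2 Objects Shared by the Two Constructions

Let $z$ be uniform on $[2n]=\{1,\dots,2n\}$. Let $\mathcal T$ be the set of vectors of $2n$ nonnegative integers with sum $n$. Then $|\mathcal T|=\binom{3n-1}{n}\le8^n$. The *type* of a training set is its vector of counts $T\in\mathcal T$.

For each $T$, fix a function $\theta_T:[2n]\to\{-1,1\}$ with mean zero that equals $1$ on the support of $T$. This is possible because the support has at most $n$ elements. Define
$$\xi_z=\tfrac14\big(e_z-\tfrac1{2n}\mathbf 1\big)\in\mathbb R^{2n},\qquad x_T=\frac1n\sum_zT_z\xi_z .$$
Then $\mathbb E\xi_z=0$ and $\|\xi_z\|\le1/4$. Each $T$ has at least $n$ zero entries, and distinct types differ in at least two entries. Hence
$$\frac1{8\sqrt n}\le\|x_T\|\le\frac14,\qquad\|x_T-x_{T'}\|\ge\frac{\sqrt2}{4n}\quad(T\ne T').\tag{4}$$

Fix a smooth nondecreasing function $\sigma$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Set
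$$\chi_T(x)=1-\sigma\big(128n^2\|x-x_T\|^2\big).$$
This function equals $1$ near $x_T$ and vanishes at distance $1/(8n)$ or more from $x_T$. Also $\|\nabla^j\chi_T\|\le Cn^j$ for $j\le3$. By (4), the functions $\chi_T$ have disjoint supports and vanish at $0$.

**Lemma 2.** *Let $0<\ell,\mu\le1$ and $k\ge Cn/(\mu^2\ell^4)$. There are unit vectors $u_T\in\mathbb R^k$, $T\in\mathcal T$, with $|\langle u_T,u_{T'}\rangle|\le\mu\ell^2/4$ for $T\neq T'$ and with the following property.*

*Let $g\in C^2$ vanish on $(-\infty,\ell]$. Suppose $|g''|\le a$ on $[-1,1]$ and $g''$ is $a'$-Lipschitz. Let $|\beta_T|\le1$. Then on the unit ball, the Hessian of $y\mapsto\sum_T\beta_Tg(\langle u_T,y\rangle)$ has norm at most $(1+\mu/2)a$ and is $3a'$-Lipschitz.*

*Proof.* Put $\tau=\mu\ell^2/4$. Two independent normalized sign vectors have inner product larger than $\tau$ in absolute value with probability at most $2e^{-k\tau^2/2}$. A union bound over at most $64^n$ pairs gives the vectors $u_T$.

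For $\|y\|\le1$, let $\mathcal A(y)=\{T:\langle u_T,y\rangle\ge\ell\}$ have size $q$. Then
$$q^2\ell^2\le\Big\|\sum_{T\in\mathcal A(y)}u_T\Big\|^2\le q+q^2\tau,$$
so $q\le2/\ell^2$. Gershgorin's theorem, applied to the Gram matrix, gives
$$\sum_{T\in\mathcal A(y)}u_Tu_T^\top\preceq(1+q\tau)I\preceq(1+\mu/2)I.$$
Only indices in $\mathcal A(y)$ contribute to the Hessian at $y$. Only indices in $\mathcal A(y)\cup\mathcal A(y')$ contribute to the difference of the Hessians at $y$ and $y'$. Both bounds follow. ∎

## Appendix B: Proofs in Section 3

### B.1 Proof of Theorem 1

**The loss.** Assume $\rho\le1/24$. Write $w=(s,v)$ and $v=(x,y)$, with $s\in\mathbb R$, $x\in\mathbb R^{2n}$ and $y\in\mathbb R^{d-2n-1}$. Take the vectors $u_T$ from Lemma 2 with $\ell=1/8$ and $\mu=1$. Define
$$N(\cdot)=\sqrt{\rho^2+\|\cdot\|^2},\qquad\varphi(t)=\int_{-\infty}^t\sigma(3+t'/\rho)\,dt',\qquad H(s,v)=2N(s)+\varphi\big(N(v)-N(s)\big).$$
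The function $\varphi$ is convex, with $0\le\varphi'\le1$. It vanishes on $(-\infty,-2\rho]$ and has slope $1$ on $[-\rho,\infty)$.

The map $(a,b)\mapsto2a+\varphi(b-a)$ is convex and nondecreasing in each argument, so $H$ is convex. The chain rule gives $\|\nabla^jH\|\le C\rho^{1-j}$ for $j=1,2,3$. On $\mathbb B_\rho$ we have $N(v)-N(s)>-\rho$, so $H=N(s)+N(v)+\mathrm{const}$ there. Hence $\nabla H(0)=0$, and $\nabla^2H\succeq I/(3\rho)$ on $\mathbb B_\rho$.

Let $U(x)=\frac14\sum_T\chi_T(x)u_T$, so that $U(0)=0$ and $U(x_T)=u_T/4$. Define
$$\begin{aligned}f(w,z)=3\lambda\rho H(s,v)+\gamma\Big[&(-1)^zs+8\big(|s|-\tfrac12\big)_+^3+\sum_{T:\,\theta_T(z)=-1}\big(\langle u_T,y\rangle-\tfrac18\big)_+^3\\&+\|x-\xi_z\|^2+\nu\|y-U(x)\|^2\Big].\end{aligned}$$

**The assumptions.** The second derivative of the last two terms in a direction $(h_x,h_y)$ is
$$2\|h_x\|^2+2\nu\|h_y-U'(x)h_x\|^2-2\nu\langle y-U(x),U''(x)[h_x,h_x]\rangle .$$
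Choose $\nu>0$, depending on $n$, so small that two things hold on $\mathbb B_1$. First, this expression is nonnegative. Second, the first three derivatives of $\nu\|y-U(x)\|^2$ have norm at most $1$.

The bracket is then convex. By Lemma 2, its three Lipschitz constants are bounded by a universal constant. Choose a universal $\gamma>0$ that brings them below $1/2$.

The term $3\lambda\rho H$ contributes $C\lambda\rho$, $C\lambda$ and $C\lambda/\rho$ to $L_0$, $L_1$ and $L_2$. So Assumption 1 holds with the stated constants.

After taking the expectation over $z$, the linear term vanishes and every other term is minimized at $0$. Thus $w^*=0$, and Assumptions 2 and 3 follow from the bound on $\nabla^2H$. Since $\theta_T(z)=-1$ with probability $1/2$,
$$y=u_T/4\quad\Longrightarrow\quad R(w)-R(0)\ge\tfrac\gamma2\cdot8^{-3}.\tag{5}$$

**The empirical minimizer.** Let $S$ have type $T$, and put $\zeta=n^{-1}\sum_i(-1)^{z_i}$. Up to an additive constant,
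$$R_S(w)=G(s)+3\lambda\rho\,\varphi\big(N(v)-N(s)\big)+\gamma\big[\Phi_S(y)+\|x-x_T\|^2+\nu\|y-U(x)\|^2\big].\tag{6}$$
Here $\Phi_S\ge0$ is the empirical average of the sum of cubes, and
$$G(s)=6\lambda\rho N(s)+\gamma\zeta s+8\gamma\big(|s|-\tfrac12\big)_+^3 .$$

We have $\Phi_S(u_T/4)=0$. Indeed, $\theta_T(z_i)=1$ for all $i$, and $\langle u_{T'},u_T/4\rangle<1/8$ for $T'\ne T$. So the bracket in (6) is nonnegative and vanishes exactly at $v_T=(x_T,u_T/4)$. This point has norm at most $1/\sqrt8$.

The function $G$ is strictly convex, and $G'(-3/4)<0<G'(3/4)$. Its minimizer $s_0$ satisfies $|s_0|<3/4$, so $(s_0,v_T)\in\mathbb B_1$.

This point minimizes every term of (6) except possibly the nonnegative $\varphi$ term. That term is at most $3\lambda\rho(\|v_T\|+2\rho)\le3\lambda\rho$. Together with (5), this proves (ii).

For (i), note that $\mathbb E(n\zeta^2)=1$ and $\mathbb E(n\zeta^2)^2\le3$. By the Paley–Zygmund inequality, $|\zeta|\ge1/(2\sqrt n)$ with probability at least $3/16$.

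Suppose this happens and $n<\gamma^2/(12\lambda\rho)^2$. Then $\gamma|\zeta|>6\lambda\rho$, so $G'$ has no zero in $[-1/2,1/2]$ and $|s_0|>1/2$. Consequently,
$$N(v_T)-N(s_0)\le\rho+1/\sqrt8-1/2\le-2\rho,$$
and the $\varphi$ term vanishes as well. Thus $(s_0,v_T)$ is the unique minimizer of $R_S$, and (5) proves (i). ∎

### B.2 Proof of Theorem 2

Put
$$g=\|\nabla R_S(w^*)\|,\qquad e=R_S(w_t)-\min R_S,\qquad X=\|w_t-w^*\|,\qquad\ell=\lambda/(2L_2).$$
Consider the event that $\nabla^2R_S(w^*)\succeq\frac\lambda2I$ and $g\le\lambda\ell/12$. By (2) and (3), its complement contributes at most the last term of the theorem.

On this event, Lemma 1 gives $\frac\lambda6X\min\{X,\ell\}\le e+gX$. There are two cases.

- If $X\le\ell$, then $gX\le\lambda X^2/12+3g^2/\lambda$ yields $X^2\le12e/\lambda+36g^2/\lambda^2$. The excess risk is at most $L_1X^2/2\le6\kappa e+18\kappa g^2/\lambda$.
- If $X>\ell$, then $X\le12e/(\lambda\ell)$. The excess risk is at most $L_0X\le24L_0L_2e/\lambda^2$.

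Take expectations and use $\mathbb Eg^2\le L_0^2/n$. ∎

## Appendix C: Proofs in Section 4

### C.1 Proof of Theorem 3

**Lemma 3.** *There are universal constants $c_0\le1\le C_1$ with the following property. Let $0<16\ell\le r\le1$ and $d\ge Cn/\ell^6$. Each statement below holds for some problem on $\mathbb B_1$ that satisfies Assumption 1 with $L_0=3$, $L_1=2$ and $L_2=C_1/\ell$, and has $R(w)=\frac12\|w\|^2+\mathrm{const}$.*

*(a) If $n^2\ell r\le c_0$, then for every training set the empirical minimizer is unique and has norm at least $r/16$.*

*(b) Every training set has an $\ell r$-minimizer of norm at least $r/4$.*

*Proof.* Write $w=(x,y)$ with $x\in\mathbb R^{2n}$. Put $\mu=16\ell/r\in[\ell,1]$, and take the vectors $u_T$ from Lemma 2.

Let $\psi$ vanish on $(-\infty,\ell]$ and satisfy $\psi''(t)=\sigma(t/\ell)$. Then $0\le\psi''\le1$, and $\psi''$ is $C/\ell$-Lipschitz. For $t\ge0$ we have $t-2\ell\le\psi'(t)\le t$. Define
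$$\Psi_z(y)=(1-\mu)\sum_T\theta_T(z)\,\psi(\langle u_T,y\rangle),\qquad\Lambda_z(x,y)=4\ell r\sum_T\theta_T(z)\,\chi_T(x)\sin\frac{\langle u_T,y\rangle}{r},$$
and
$$f(w,z)=\tfrac12\|x-\xi_z\|^2+\tfrac12\|y\|^2-\Psi_z(y)-\alpha\Lambda_z(x,y).$$
We take $\alpha=1$ for (a) and $\alpha=0$ for (b). Since $\theta_T(z)$ and $\xi_z$ have mean zero, $R(w)=\frac12\|w\|^2+\mathrm{const}$.

**The assumptions.** By Lemma 2,
$$\|\nabla^2\Psi_z\|\le(1-\mu)(1+\mu/2)\le1-\mu/2=1-8\ell/r,$$
and $\nabla^2\Psi_z$ is $C/\ell$-Lipschitz.

At most one summand of $\Lambda_z$ is nonzero near any given point. So its second derivative in a direction $(h_x,h_y)$ has absolute value at most
$$4\ell r\Big(Cn^2\|h_x\|^2+\frac{Cn}r\|h_x\|\|h_y\|+\frac{\|h_y\|^2}{r^2}\Big)\le C'n^2\ell r\|h_x\|^2+\frac{5\ell}r\|h_y\|^2,$$
where $C'$ is universal. Choose $c_0\le\min\{1,1/(2C')\}$. In both cases we then have $\|\nabla^2(\Psi_z+\alpha\Lambda_z)\|<1$, and hence $0\prec\nabla^2f\prec2I$.

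In case (a), both $n$ and $1/r$ are at most $(\ell r)^{-1/2}$. Therefore
$$\|\nabla^3\Lambda_z\|\le C\ell r(n+1/r)^3\le C(\ell r)^{-1/2}\le C/\ell .$$
Finally, $\nabla f(0,z)=(-\xi_z,0)$, so $\|\nabla f\|\le3$ on $\mathbb B_1$. This verifies Assumption 1 and shows that $R_S$ is strictly convex.

**The empirical minimizer.** Let $S$ have type $T$. Consider the points $(x_T,tu_T)$ with $0\le t\le1/4$, which are interior to $\mathbb B_1$. Near these points, all summands with $T'\ne T$ vanish and $\chi_T=1$. Also $\theta_T(z_i)=1$ for every $i$. Hence
$$\nabla R_S(x_T,tu_T)=\big(0,\ g(t)u_T\big),\qquad g(t)=t-(1-\mu)\psi'(t)-4\alpha\ell\cos(t/r).$$
The bounds on $\psi'$ give
$$\mu t\le t-(1-\mu)\psi'(t)\le\mu t+2\ell .$$

If $\alpha=1$, then
$$g(r/16)\le3\ell-4\ell\cos(1/16)<0,\qquad g(r/4)\ge4\ell-4\ell\cos(1/4)>0.$$
So $g$ has a zero in $(r/16,r/4)$. The corresponding point is stationary, and is therefore the unique minimizer. This proves (a).

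If $\alpha=0$, the minimizer is $(x_T,0)$. The point $(x_T,ru_T/4)$ has optimization error
$$\int_0^{r/4}g(t)\,dt\le\frac{\mu r^2}{32}+\frac{\ell r}2=\ell r.$$
This proves (b). ∎

*Proof of Theorem 3.* We may assume $L_2\le n^2$ and $\epsilon\le1$, since the claimed bounds do not grow beyond these values. It suffices to obtain each term of the bounds by some example, and then to choose the best example.

The loss $\frac12\|x-\xi_z\|^2+\frac12\|y\|^2$ has empirical minimizer $(x_T,0)$. By (4), its excess risk is at least $1/(128n)$. Adding a vector of length $\sqrt\epsilon/2$ in the $y$ coordinates gives an $\epsilon$-minimizer with excess risk at least $\epsilon/8$. This accounts for the terms $1/n$ and $\epsilon$.

For the other terms, put $\ell=C_1/L_2\ge n^{-2}$, so that $d\ge Cn/\ell^6$. Let $e=c_0/n^2$ when using Lemma 3(a), and $e=\epsilon$ when using Lemma 3(b). Set $r=\min\{1,e/\ell\}$, so that $r^2\ge c\min\{1,L_2^2e^2\}$.

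If $r\ge16\ell$, Lemma 3 gives excess risk at least $r^2/512$. Otherwise, $\ell>1/16$ or $e<16\ell^2$. In either case $r^2\le e^2/\ell^2\le256e$, and the quadratic loss already gives excess risk at least $cr^2$. ∎

### C.2 Proof of Theorem 4

Translate so that $w^*=0$. On $\mathbb B_\rho$ we have $L_0\ge\|\nabla R(w)\|\ge\lambda\|w\|$, so $r\le L_0/\lambda$. Put
$$b=\lceil24\kappa p\rceil,\qquad h=\lceil39\kappa p\rceil,\qquad K=2h+1,\qquad\eta=\frac1{27n^2}.$$
If $C_*$ is large, then $2Kb\le n/2$. Also $4\lambda\eta r^2\le\Gamma$. The constants $C$ below do not depend on $C_*$.

**Step 1: Conditioning on failure.** Let $E$ be the event
$$\min_{\|w\|=r}R_S(w)\le\min_{\mathbb B_r}R_S+\epsilon .$$
Suppose some $\epsilon$-minimizer has norm at least $r$. Join it by a segment to a minimizer of $R_S$ over $\mathbb B_r$. By convexity, a point where this segment meets the sphere shows that $E$ holds. So it suffices to prove $\mathbb P(E)\le\delta$.

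Suppose instead that $\mathbb P(E)>\delta$, and let $\mathbb Q=\mathbb P(\cdot\mid E)$. Then $\mathbb Q$ is exchangeable and $\mathbb Q\le\mathbb P/\delta$. **All expectations in the rest of this proof are under $\mathbb Q$.**

Let $\hat w$ be the lexicographically first minimizer of $R_S$ on the sphere of radius $r$. It is a symmetric function of the sample. For $I\subset[n]$, define
$$M_I=\mathbb E[\hat w\mid z_i,\ i\in I],$$
choosing versions with values in $\mathbb B_r$. Write $M_j=M_{[j]}$ and $V_j=\mathbb E\|M_j\|^2\le r^2$. Exchangeability and orthogonality of martingale increments give
$$\mathbb E\|M_{I'}-M_I\|^2=V_{|I'|}-V_{|I|}\qquad(I\subset I').\tag{7}$$

Let $B=\{n-b+1,\dots,n\}$ and $F=b^{-1}\sum_{i\in B}f(\cdot,z_i)$. For $0\le k\le2K$, put $n_k=n-kb$. For $1\le k\le2K$, define
$$m_k=M_{[n_k]},\qquad m_k^+=M_{[n_k]\cup B},\qquad\omega_k=V_{n_{k-1}}-V_{n_k}.$$
The point $m_k$ does not depend on the samples in $B$. We also have $m_1^+=\hat w$ and $\mathbb E\|m_k^+-m_k\|^2=\omega_k$.

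**Step 2: Curvature of the last block.** Let $a,m\in\mathbb B_r$ be functions of the samples outside $B$. We claim that each of the statements
$$\nabla^2F(m)\succeq\frac\lambda2I,\qquad\Delta_F(a,m)\ge\frac\lambda4\|a-m\|^2\tag{8}$$
fails with $\mathbb Q$-probability at most $\eta$.

To see this, work under $\mathbb P$ and condition on the samples outside $B$. For the first statement, apply (2) to the Hessians at $m$. For the second, when $a\neq m$, apply (2) in dimension one to $2\Delta_{f(\cdot,z_i)}(a,m)/\|a-m\|^2$. These variables lie in $[0,L_1]$ and have mean at least $\lambda$. Each failure probability is at most $de^{-3p}\le\delta\eta$, and $\mathbb Q\le\mathbb P/\delta$ gives the claim.

Now let $a^+\in\mathbb B_r$ be any random point. The point $(a+m)/2$ is also the midpoint of $a^+$ and $m+a-a^+$, and the latter lies in $\mathbb B_{3r}\subset\mathcal W$. Convexity and smoothness give
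$$\Delta_F\Big(\frac{a+m}2,m\Big)\le\frac12\Delta_F(a^+,m)+\frac{L_1}4\|a^+-a\|^2 .$$
By (8), the left side is at least $\lambda\|a-m\|^2/16$ outside an event of probability at most $\eta$. On that event, $\|a-m\|^2\le4r^2$. Therefore
$$\lambda\,\mathbb E\|a-m\|^2\le8\,\mathbb E\Delta_F(a^+,m)+4L_1\mathbb E\|a^+-a\|^2+4\lambda\eta r^2.\tag{9}$$

**Step 3: Averaging gains little on the retained samples.** For $1\le j\le n$, define
$$J_j=\mathbb E[f(\hat w,z_1)-f(M_j,z_1)].$$
By conditional Jensen, $J_j$ is nonnegative and nonincreasing in $j$. By exchangeability, $\mathbb E[f(\hat w,z_i)-f(M_I,z_i)]=J_{|I|}$ whenever $i\in I$.

On $E$ we have $R_S(\hat w)\le R_S(M_j)+\epsilon$, because $M_j\in\mathbb B_r$. Taking expectations, for $j<n$,
$$jJ_j+(n-j)\,\mathbb E[f(\hat w,z_{j+1})-f(M_j,z_{j+1})]\le n\epsilon .$$
The last expectation equals $J_{j+1}+\mathbb E[f(M_{j+1},z_{j+1})-f(M_j,z_{j+1})]$. By (7), it is at least $-L_0\sqrt{V_{j+1}-V_j}$. Hence
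$$jJ_j\le n\epsilon+(n-j)L_0\sqrt{V_{j+1}-V_j}.\tag{10}$$

Fix $1\le l\le2K$. Some $j$ with $n_l\le j<n_{l-1}$ has $V_{j+1}-V_j\le\omega_l/b$. This $j$ satisfies $j\ge n/2$ and $n-j\le lb$. Monotonicity of $J$, (10) and the AM–GM inequality give
$$J_{n_{l-1}}\le2\epsilon+\frac{2lL_0\sqrt{b\,\omega_l}}n\le\Gamma_0+L_1\omega_l,\qquad\text{where }\ \Gamma_0=2\epsilon+\frac{4K^2bL_0^2}{L_1n^2}\le C\Gamma .$$

Now let $1\le k\le l$. The conditional expectation of $m_k^+$ given the samples in $[n_l]\cup B$ is $m_l^+$. The vector $\nabla F(m_l)$ is a function of those samples. So $\mathbb E\langle\nabla F(m_l),m_k^+-m_l^+\rangle=0$, and
$$\mathbb E\Delta_F(m_k^+,m_l)=\mathbb E[F(m_k^+)-F(m_l^+)]+\mathbb E\Delta_F(m_l^+,m_l).$$
The first term on the right equals $J_{n_{l-1}}-J_{n_{k-1}}\le J_{n_{l-1}}$. The second is at most $L_1\omega_l/2$. Thus
$$\mathbb E\Delta_F(m_k^+,m_l)\le\Gamma_0+\tfrac32L_1\omega_l .\tag{11}$$

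**Step 4: Finding a small increment.** Apply (9) with $a=m_k$, $a^+=m_k^+$ and $m=m_l$. By (7) and (11), for $1\le k<l\le2K$,
$$\sum_{i=k+1}^l\omega_i\le A+12\kappa(\omega_k+\omega_l),\qquad\text{where }\ A=8\Gamma_0/\lambda+4\eta r^2 .$$

Put $\Omega_t=\sum_{|i-K|\le t}\omega_i$. For $0\le t\le K-2$, take $k=K-t-1$ and $l=K+t+1$. This gives $\Omega_t\le A+12\kappa(\Omega_{t+1}-\Omega_t)$, which is equivalent to
$$\Omega_t-A\le q\,(\Omega_{t+1}-A),\qquad q=\frac{12\kappa}{1+12\kappa}\le e^{-1/(13\kappa)}.$$
Since $\Omega_{2h}\le r^2$, iterating $h$ times gives
$$\Omega_h\le A+e^{-3p}r^2\le A+\eta r^2.$$

The sum $\Omega_h$ has $K\ge\kappa$ terms. One of them, say $\omega_l$, therefore satisfies $L_1\omega_l\le\lambda(A+\eta r^2)\le C\Gamma$. Fix this $l$. Taking $k=1$ in (11), we obtain
$$L_1\omega_l\le C\Gamma,\qquad\mathbb E\Delta_F(\hat w,m_l)\le C\Gamma .\tag{12}$$

**Step 5: The average is close to $w^*$.** Conditional Jensen, exchangeability and the definition of $E$ give
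$$\mathbb E\Delta_F(m_l^+,0)\le\mathbb E\Delta_F(\hat w,0)=\mathbb E\Delta_{R_S}(\hat w,0)\le\epsilon+r\,\mathbb E\|\nabla R_S(0)\| .$$
By (3), $\mathbb Q(\|\nabla R_S(0)\|\ge t)\le(2/\delta)e^{-nt^2/(2L_0^2)}$. Integrating this tail gives
$$\mathbb E\|\nabla R_S(0)\|\le CL_0\sqrt{\log(3/\delta)/n}.$$
Now apply (9) with $a=m_l$, $a^+=m_l^+$ and $m=0$. Using (12),
$$\mathbb E\|m_l\|^2\le\frac{C\Gamma}\lambda+Cr\,\frac{L_0}\lambda\sqrt{\frac{\log(3/\delta)}n}\le\Big(\frac C{C_*^2}+\frac C{C_*}\Big)r^2 .$$
For large $C_*$ this is at most $r^2/16$. By Markov's inequality, $\mathbb Q(\|m_l\|>r/2)\le1/4$.

**Step 6: The contradiction.** Recall that $\|\hat w\|=r$. By Step 5 and (8), with $\mathbb Q$-probability at least $3/4-\eta\ge1/2$, we have both $\|\hat w-m_l\|\ge r/2$ and $\nabla^2F(m_l)\succeq\frac\lambda2I$. Since $\Delta_F\ge0$, Lemma 1 gives
$$\mathbb E\Delta_F(\hat w,m_l)\ge\frac1{48}\min\Big\{\lambda r^2,\frac{\lambda^2r}{L_2}\Big\}\ge\frac{\min\{C_*^2,C_*\}}{48}\,\Gamma .$$
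For large $C_*$ this contradicts (12). Hence $\mathbb P(E)\le\delta$. The bound on the excess risk follows from $\nabla R(w^*)=0$ and smoothness. ∎

### C.3 Proof of Corollary 1

The lower bound is Theorem 3(ii).

For the upper bound, let $X\le2$ be the largest distance from $w^*$ to an $\epsilon$-minimizer. The excess risk of every $\epsilon$-minimizer is at most $X^2$. Let $r(\delta)$ be the radius in Theorem 4.

For $\delta\in[1/n,1)$ we have $p\le2\log(3nd)\le2n^{1/3}$. So the sample size condition of Theorem 4 holds once $n\ge C$. Then $\mathbb P(X>12r(\delta))\le\delta$. This follows from Theorem 4 if $r(\delta)\le1/6$, and from $X\le2$ otherwise.

Integrating the quantiles of $X$ gives
$$\mathbb EX^2\le\frac4n+144\int_{1/n}^1r(\delta)^2\,d\delta\le C\Big(\frac1n+\bar\Gamma+L_2^2\bar\Gamma^2\Big),\qquad\bar\Gamma=\epsilon+\frac{\log^3(3nd)}{n^2}.$$
Since $\bar\Gamma\le\epsilon+1/n$ and $X\le2$, the upper bound follows. ∎
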